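\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Evolutionary Stability of Communities\\ Against Multiple Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For three or more species, ESS has two inequivalent extensions: $N$-species ESS and the stronger RL-stability. We show that each is the exact test for stability against arbitrarily many simultaneous mutations, the first under clonal inheritance and the second under multilocus Mendelian inheritance. This holds for completely mixed equilibria of matrix games, in continuous time, outside a null set of games. The Mendelian model assumes linkage equilibrium, although the invasions we construct persist with explicit recombination. It allows pleiotropic effects with nonnegative mean cost, which are not needed if every species has at least three pure strategies. In particular, there are open sets of three-species games whose equilibrium resists every finite set of clonal mutants, yet is invaded by Mendelian ones.
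\end{abstract}

\section{Introduction}

The purpose of ESS \citep{MP} is to decide from payoffs alone whether a resident population can be invaded. Its definition tests one mutant at a time. \citet{GRS} asked what happens when several mutants appear together. They required the resident to be strictly fitter than each mutant, and found that two mutations decide the matter and that only pure strategies pass. For mixed strategies there remains the underlying dynamic question: do rare mutants stay rare, however many there are?

The question is most delicate in a community, where mutants of different species can help one another. Here even the definition of ESS has been a matter of choice \citep{Taylor,Cressman}. \citet{CGH} identified two notions, $N$-species ESS and RL-stability, which agree for $N\le2$ and differ for $N\ge3$. They showed that the first gives stability in the monomorphic model, with one mutant type in each species, and that the second also gives stability in the polymorphic model. This is the closest earlier work. It does not tell us which property a monomorphic community must have in order to resist all sets of mutations.

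We answer this question for completely mixed equilibria, apart from a null set of games. The answer depends on inheritance. For clonal mutants the criterion is $N$-species ESS, so one mutant per species decides the matter. For Mendelian mutants at any number of loci, in linkage equilibrium, the criterion is RL-stability.

Our main result is the necessity of RL-stability (Theorem~\ref{invade}). RL-stability asks for weights that make a certain quadratic form negative definite, and it looks like a device for building Lyapunov functions. We show that when such weights fail to exist, even approximately, some finite set of mutant alleles invades from arbitrarily small frequencies. The alleles take turns, in a cycle along which every species' mutants gain on average. In general the construction uses pleiotropic effects on viability, with nonnegative mean cost. For almost every game with at least three pure strategies per species, it uses the game payoffs only.

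The duality argument from which we start is that of \citet{BBP}. The conclusion is analogous to the exactness of diagonal scalings in robust control \citep{MT}. There the perturbation may be an arbitrary time-varying operator, whereas here it has to be produced by selection on finitely many alleles.

Sufficiency also needs an argument, because the map from allele frequencies to mean strategies can be singular at the resident. For one species and one locus, \citet{CHH} proved it for at most three alleles. Related work on hidden monotone games assumes that the parametrization has full rank \citep{Sakos}. We give a proof that covers all the genetic systems considered here.

Section 2 describes the models. Section 3 treats clonal mutations. Section 4 constructs the Mendelian invasions. Section 5 proves that RL-stability prevents them, and ends with the characterization. Section 6 lists open questions.

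\section{Evolutionary Stability in Communities}

Species $k\in\{1,\dots,N\}$ has $n_k\ge2$ pure strategies and simplex of mixed strategies $\Delta_k$. When the mean strategies are $S=(S^1,\dots,S^N)$, a member of species $k$ playing $s\in\Delta_k$ receives $s\cdot F^k(S)$, where $F^k(S)=\sum_l M_{kl}S^l$.

Throughout, $p=(p^1,\dots,p^N)$ is a completely mixed Nash equilibrium. Let $E_k$ be the space of vectors in $\R^{n_k}$ with zero sum, and let $E=\bigoplus_kE_k$. Define the linear map $A:E\to E$, with blocks $A_{kl}$, by
\[
a\cdot F^k(p+y)=a\cdot(Ay)^k\qquad(a\in E_k,\ y\in E).
\]
Every linear map $A$ arises from some game. Put
\[
q_k(y)=y^k\cdot(Ay)^k .
\]
This is the advantage of $p^k+y^k$ over $p^k$ in the community $p+y$. In our setting the two notions of \citet{CGH} take the following form.

\begin{definition}
The equilibrium $p$ is an \emph{$N$-species ESS} if $\min_kq_k(y)<0$ for every $y\ne0$. It is \emph{RL-stable} if $\sum_kw_kq_k$ is negative definite for some $w_1,\dots,w_N>0$. We say that either property holds \emph{weakly} if it holds with $A-\gamma I$ in place of $A$ for every $\gamma>0$.
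\end{definition}

\begin{remark}\label{null}
Each property defines an open semialgebraic set of maps $A$, and its weak version defines a subset of the closure. Hence a property and its weak version differ only on a null set.
\end{remark}

RL-stability implies $N$-species ESS. For $N\le2$ the converse holds (see \citealp{CGH}). The next example shows the gap for $N=3$.

\begin{example}\label{gap}
In orthonormal coordinates write $y^k=(s_k,v_k)$ with $s_k\in\R$. With indices modulo $3$, let
\[
(Ay)^k=(-s_k-3s_{k+1},\,-v_k)+K_ky^k,
\]
where the $K_k$ are arbitrary skew-symmetric maps. Then $q_k(y)=-s_k^2-3s_ks_{k+1}-|v_k|^2$.

Suppose all $q_k(y)\ge0$. Then $s_k\ne0$ forces $s_{k+1}$ to have the opposite sign, which is impossible around a cycle of length three. So all $s_k$ vanish, and then $y=0$. Thus $p$ is a $3$-species ESS.

Now take $v_k=0$, and let $y_1$ and $y_2$ have $s_k=\cos(2\pi k/3)$ and $s_k=\sin(2\pi k/3)$ respectively. Then $q_k(y_1)+q_k(y_2)=1/2$ for each $k$, so $p$ is not weakly RL-stable. Both conclusions survive the addition of species with $(Ay)^k=-y^k$, and small perturbations of $A$.
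\end{example}

We now describe two modes of inheritance. In the \emph{clonal model}, species $k$ consists of the resident type $p^k$ and finitely many mutant types. The frequency $x_i$ of a type playing $s_i$ obeys the replicator equation
\begin{equation}\label{rep}
\dot x_i=x_i\,(s_i-S^k)\cdot F^k(S).
\end{equation}
The resident state is the state without mutants.

In a \emph{genetic system}, each species has finitely many loci with finitely many alleles. A gamete $g$ carries one allele at each locus. An individual of species $k$ with gametes $g,g'$ plays $s_{gg'}\in\Delta_k$ and has fitness
\[
W_{gg'}=s_{gg'}\cdot F^k(S)-c_{gg'} .
\]
Here $s_{gg'}$ and the constants $c_{gg'}$ are symmetric in $g,g'$. Dominance and epistasis are arbitrary. The system is \emph{without pleiotropy} if all $c_{gg'}$ vanish.

The state $x$ lists the allele frequencies. The alleles of an individual are drawn independently (Hardy--Weinberg proportions and linkage equilibrium), and
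\begin{equation}\label{wright}
\dot x_i=x_i\,(W_i-\overline W),
\end{equation}
where $\overline W$ is the mean fitness of the species and $W_i$ is the mean of $W_{gg'}$ given that $g$ carries allele $i$. This is Wright's equation, the usual weak-selection limit of multilocus dynamics \citep{NHB}.

Let $\ell_k(x)$ be the mean of $c_{gg'}$ in species $k$. We always require $\ell_k(x)\ge0$ for all $x$, although individual $c_{gg'}$ may have either sign. A \emph{resident state} is a state with $S=p$ and all $\ell_k=0$. It therefore maximizes the frequency-independent part of mean fitness. It is \emph{monomorphic} if one allele is fixed at each locus. The other alleles are then the mutations.

\begin{definition}
The equilibrium $p$ is \emph{stable against clonal mutations} if the resident state of \eqref{rep} is Lyapunov stable for every finite set of mutants. It is \emph{stable against Mendelian mutations} if, in every genetic system, every monomorphic resident state is Lyapunov stable for \eqref{wright}.
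\end{definition}

\section{Clonal Mutations}

All our invasions come from the following standard use of polar coordinates.

\begin{lemma}\label{escape}
Consider a $C^1$ system $r'=rg(r,\omega)$, $\omega'=G(r,\omega)$, with $r$ near $0$ and $\omega$ on a sphere. Suppose it has a solution $(0,\omega(\tau))$ with $\omega(T)=\omega(0)$ and $\int_0^Tg(0,\omega)\,d\tau>0$. Then some solution with $r>0$ satisfies $(r,\omega)(-nT)\to(0,\omega(0))$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The time-$T$ map fixes $(0,\omega(0))$. The covector $dr$ is a left eigenvector of its derivative, with eigenvalue $\exp\int_0^Tg>1$. Hence $dr$ does not vanish on the sum of the generalized eigenspaces for eigenvalues of modulus greater than one. The strong unstable manifold is tangent to this sum, so it contains points with $r>0$.
\end{proof}

\begin{remark}\label{homog}
Let $\dot x=\Phi(x)+O(|x|^{m+1})$ be a polynomial system, with $\Phi$ homogeneous of degree $m$. Suppose $\dot x=\Phi(x)$ has a solution with positive coordinates and $x(T)=\lambda x(0)$ for some $T>0$ and $\lambda>1$. Put $x=r\omega$ and divide the vector field by $r^{m-1}$. Lemma~\ref{escape} then shows that the origin is unstable for positive initial states.
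\end{remark}

\begin{theorem}\label{clonal}
If $p$ is an $N$-species ESS, then it is stable against clonal mutations. If $p$ is not weakly an $N$-species ESS, then the resident state is unstable for some choice of at most one mutant per species.
\end{theorem}

\begin{proof}
For the first part we combine conservation laws with a time-average argument of the kind used for Lotka--Volterra systems in \citet{HS}.

For a mutant $i$ of species $k$, let $a_i=s_i-p^k\in E_k\subset E$, and let $z_i$ be its frequency divided by that of its resident. Put $B_{ij}=a_i\cdot Aa_j$. Then $\dot z_i=z_i\sum_jB_{ij}x_j$. Write $r=\sum_iz_i$ and $\xi=z/r$, and use the time $d\tau=r\,dt$. We obtain the smooth system
\[
r'=r\,(\xi\cdot B\xi+O(r)),\qquad
\xi_i'=\xi_i\,\big((B\xi)_i-\xi\cdot B\xi+O(r)\big).
\]

Call a set $I$ of mutants \emph{balanced} if $\sum_i\lambda_ia_i=0$ for some probability vector $\lambda$ supported in $I$. Let $\Sigma$ be the union of the faces of the $\xi$-simplex whose index sets are not balanced. It is compact and invariant for the flow at $r=0$.

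An ergodic measure on $\Sigma$ is carried by the relative interior of one face, with index set $I$. Let $\bar\xi$ and $\bar g$ be the means of $\xi$ and $\xi\cdot B\xi$. The ergodic theorem and recurrence, applied to $\log\xi_i$, give $(B\bar\xi)_i=\bar g$ for $i\in I$. Since $I$ is not balanced, $\bar y=\sum_i\bar\xi_ia_i\ne0$. Moreover
\[
q_k(\bar y)=\bar g\sum_{i\text{ in species }k}\bar\xi_i .
\]
Some $q_k(\bar y)$ is negative, so $\bar g<0$.

Thus $\xi\cdot B\xi$ has negative mean for every invariant measure on $\Sigma$. Hence there is $T$ such that $\int_0^T\xi\cdot B\xi\,d\tau\le-1$ on all orbits in $\Sigma$. Otherwise a limit of time averages would be an invariant measure with nonnegative mean. By continuity there are $\eta,r_0>0$ with the following property: if $r(\tau)\le r_0$ and $\{i:\xi_i(\tau)\ge\eta\}$ is not balanced, then $r(\tau+T)\le r(\tau)$.

If that set is balanced, then $\prod_iz_i^{\lambda_i}$ is constant in time, and so $\eta\,r(\tau)\le r(0)$. Also $|r'|\le Cr$ for a constant $C$. Induction over the times $0,T,2T,\dots$ now gives $r(\tau)\le e^{2CT}r(0)/\eta$ for all $\tau\ge0$, provided $r(0)$ is small. This proves stability.

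For the second part, there are $\gamma>0$ and $y\ne0$ with $q_k(y)\ge\gamma|y^k|^2$ for all $k$. In each species with $y^k\neq0$, take the mutant $p^k+\sigma y^k/q_k(y)$, where $\sigma>0$ is small. At the frequencies $x_k=r\,q_k(y)$, equation \eqref{rep} reads $\dot x_k=\sigma^2r\,x_k(1-x_k)$. So the quadratic part of \eqref{rep} has a solution moving outward along a ray, and Remark~\ref{homog} applies.
\end{proof}

\section{Invasion by Mendelian Mutations}

We now prove the main result. We call $A_{kk}$ negative definite if $a\cdot A_{kk}a<0$ for all nonzero $a\in E_k$. This holds at every $N$-species ESS.

\begin{theorem}\label{invade}
Suppose $p$ is not weakly RL-stable. Then there is a genetic system with two alleles per locus in which a monomorphic resident state is unstable. If every $A_{kk}$ is negative definite and not symmetric, the system can be chosen without pleiotropy.
\end{theorem}

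The proof passes through closed curves of strategies.

\begin{definition}
An \emph{invasion cycle} consists of smooth $T$-periodic functions $Y:\R\to E$ and $L:\R\to\R^N$, with either $L\equiv0$ or all $L_k$ positive, such that for $U=AY$ and every $k$,
\begin{equation}\label{cycle}
U^k\cdot\dot Y^k-\dot L_k>0\quad\text{at all times},\qquad
\int_0^T\big(Y^k\cdot U^k-2L_k\big)\,dt>0 .
\end{equation}
\end{definition}

The first inequality says that each species always moves in a direction favoured by selection. The second will make its mutants grow over a period.

\begin{lemma}\label{realize}
If an invasion cycle exists, then some genetic system with two alleles per locus has an unstable monomorphic resident state. If $L\equiv0$, the system is without pleiotropy.
\end{lemma}

\begin{proof}
\emph{Step 1: a planar model for each species.}
Let $\gamma_k(t)$, $0\le t\le T$, run once around a circle in the open positive quadrant of $\R^2$ with speed $(U^k\cdot\dot Y^k-\dot L_k)^{1/2}$. This determines the radius $\bar\rho_k$. Let $(\rho_k,\alpha_k)$ be polar coordinates about the centre. On an annulus around the circle, define smooth functions $Q_k$ and $R_k$ of $\alpha_k$ alone by
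\[
Q_k(\gamma_k(t))=Y^k(t),\qquad R_k(\gamma_k(t))=\sqrt{L_k(t)} .
\]
Consider the system
\begin{equation}\label{planar}
\dot z^k=DQ_k(z^k)^{\mathsf T}u^k-\nabla (R_k^2)(z^k),\qquad
u=A\big(Q_1(z^1),\dots,Q_N(z^N)\big).
\end{equation}
At $z=\gamma(t)$ the right side is tangent to the circle, and its inner product with $\dot\gamma_k$ is $U^k\cdot\dot Y^k-\dot L_k=|\dot\gamma_k|^2$. Hence $\gamma$ solves \eqref{planar}.

\emph{Step 2: passing to polynomials.}
We need parameters with which to keep the orbit closed. If $L\equiv0$, then $U^k$ never vanishes, and we perturb $Q_k$ by functions $(\rho_k-\bar\rho_k)\phi(\alpha_k)$ with $\phi$ smooth and $E_k$-valued. If $L$ is positive, we perturb $R_k$ in the same way, with $\phi$ real-valued. In both cases the effect on the variational equation along $\gamma$ is an arbitrary smooth periodic forcing of $\rho_k$.

We claim that the resulting variations of $z(T)$, with $z(0)=\gamma(0)$, span $\R^{2N}$. If not, the adjoint equation has a nonzero solution $\psi$ whose radial components vanish identically. In the unperturbed system $\dot\rho_k=0$, and $\dot\alpha_k$ is $\rho_k^{-2}$ times a function of the angles. The adjoint equation therefore gives
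\[
0=\dot\psi_{\rho_k}=(2\dot\alpha_k/\bar\rho_k)\,\psi_{\alpha_k}.
\]
Since $\dot\alpha_k\ne0$, we get $\psi=0$, a contradiction.

So we can choose $2N$ perturbing functions, with coefficients $\lambda\in\R^{2N}$, such that $\lambda\mapsto z(T)-z(0)$ has a nondegenerate zero at $\lambda=0$. In each species use the coordinates $\xi_j=z_j^2/4$, $j=1,2$. Replace $Q_k$, $R_k$ and the perturbing functions by polynomials in $\xi$ that are $C^2$-close to them on a closed annulus, keeping $R_k=0$ if $L\equiv0$. The nondegenerate zero persists, and we translate it to $\lambda=0$.

We now have polynomials $Q_k,R_k$ depending affinely on $\lambda$. System \eqref{planar} reads
\begin{equation}\label{xi}
\dot\xi^k_j=\xi^k_j\,\big(\partial_jQ_k\cdot u^k-\partial_j(R_k^2)\big),\qquad j=1,2.
\end{equation}
On its closed orbit at $\lambda=0$ we still have $I_k:=\int_0^T(Q_k\cdot u^k-2R_k^2)\,dt>0$.

\emph{Step 3: a growing solution.}
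Let $d\ge2$ bound the degrees of these polynomials. For $X=(X_0,X_1,X_2)$ put $\hat Q_k(X)=X_0^dQ_k(X_1/X_0,X_2/X_0)$, and define $\hat R_k$ likewise. With $u=A\hat Q$, consider
\begin{equation}\label{hom}
\dot X^k_j=\theta^k_jX^k_jH^k_j,\qquad
H^k_j=\partial_j\hat Q_k\cdot u^k-\partial_j(\hat R_k^2),\qquad j=0,1,2,
\end{equation}
where $\theta^k_1=\theta^k_2=1$ and $\theta^k_0=\delta\kappa_k$. This vector field is homogeneous of degree $2d$.

Put $\xi^k_j=X^k_j/X^k_0$ and $e_k=\log X^k_0$. Start at $e=0$, with $\xi(0)$ as in Step 2. For $\delta=0$ we have $e\equiv0$ and recover \eqref{xi}. Euler's identity then gives
\[
H^k_0=d\,(Q_k\cdot u^k-2R_k^2)-\dot\xi^k_1-\dot\xi^k_2 .
\]
Since $e_k(T)/\delta=\kappa_k\int_0^TH^k_0\,dt$, the equations
\[
\xi(T)=\xi(0),\qquad e_k(T)/\delta=1\quad(k=1,\dots,N)
\]
extend smoothly to $\delta=0$. There they are solved by $\lambda=0$ and $\kappa_k=1/(dI_k)>0$. At this solution the Jacobian in $(\lambda,\kappa)$ is block triangular and invertible. By the implicit function theorem, for small $\delta>0$ we can fix $\lambda$ and $\kappa>0$ so that \eqref{hom} has a positive solution with $X(T)=\exp(\delta)X(0)$.

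\emph{Step 4: the genetic system.}
Give species $k$ three groups of $d$ loci. Each locus has one resident and one mutant allele, with mutant frequencies $x_{j,1},\dots,x_{j,d}$ in group $j\in\{0,1,2\}$. Take the polynomial $\sigma\hat Q_k(\theta_0^kx_0,x_1,x_2)$, and replace each power $x_j^e$ by the average of the products of $e$ distinct variables from group $j$. Call the result $f_k$. Obtain $h_k$ from $\hat R_k$ in the same way. Both are homogeneous of degree $d$, affine in each variable, and symmetric within each group.

Identify gametes with points of $\{0,1\}^{3d}$, and set
\[
s_{gg'}=p^k+\tfrac12\big(f_k(g)+f_k(g')\big),\qquad c_{gg'}=h_k(g)h_k(g').
\]
For small $\sigma>0$ all $s_{gg'}$ lie in $\Delta_k$, because $p^k$ is completely mixed. By independence, $S^k=p^k+f_k(x)$ and $\ell_k=h_k(x)^2\ge0$. So $x=0$ is a monomorphic resident state. Equation \eqref{wright} becomes
\[
\dot x_i=\tfrac12x_i(1-x_i)\,\big(\partial_if_k\cdot(Af)^k-\partial_i(h_k^2)\big).
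\]
The diagonal $x_{j,1}=\dots=x_{j,d}=x_j$ is invariant. On it, the variables $X^k_j=\theta^k_jx_j$ satisfy
\[
\dot X^k_j=\frac{\sigma^2}{2d}\,\big(1-X^k_j/\theta^k_j\big)\,\theta^k_jX^k_jH^k_j .
\]
The lowest-order part is a positive multiple of \eqref{hom}. Remark~\ref{homog} gives instability.
\end{proof}

Next we find closed curves with $L\equiv0$. Call a piecewise $C^1$ path $y(t)$ \emph{improving} if $(Ay)^k\cdot\dot y^k>0$ for all $k$ and $t$, with one-sided derivatives at corners. Let $E^\circ=\{y:(Ay)^k\ne0\text{ for all }k\}$.

\begin{lemma}\label{connect}
If every $A_{kk}$ is negative definite and not symmetric, then any point of $E^\circ$ can be joined to any point of $E^\circ$ by an improving path.
\end{lemma}

\begin{proof}
Small changes of the endpoints preserve the existence of an improving path, and at $y\in E^\circ$ the direction $Ay$ is improving. Hence each point of $E^\circ$ has a nonempty open set of successors and a nonempty open set of predecessors. It suffices to show that the closure $Z$ of the set of successors of a point is all of $E$.

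Let $C$ be block diagonal, symmetric and positive definite. Solutions of $\dot y=CAy$ are improving while they stay in $E^\circ$. The complement of $E^\circ$ is a finite union of subspaces of codimension at least two, since $A_{kk}$ is invertible and $\dim E_k\ge2$. So almost every solution stays in $E^\circ$, and $Z$ is forward invariant. By continuity, the same holds when $C$ is only semidefinite.

Fix $k$ and the components $y^l$ for $l\ne k$. Use the coordinate $b=A_{kk}^{-1}(Ay)^k$, which is a translate of $y^k$. Suppose $b'\ne b$ and $(b'-b)\cdot A_{kk}b'\ge0$. Put $a=b'-b$ and $C=aa^{\mathsf T}$. The function $s\mapsto a\cdot A_{kk}(b+sa)$ is positive on $[0,1)$, so the solution starting at $b$ reaches $b'$ or converges to it. Thus the move from $b$ to $b'$ preserves $Z$.

Write $-a\cdot A_{kk}b=\langle a,(I+K)b\rangle$, where $\langle\cdot,\cdot\rangle$ is an inner product and $K\ne0$ is skew for it. The moves just described take $b$ to any point of the ball
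\[
\{b':\ \|b'\|^2\le\langle(I-K)b,b'\rangle\}.
\]
Let $b\ne0$. The ball has interior, so we can reach a point with $Kb\ne0$. It contains $(I-K)b$, so by iteration we can then make $\|b\|$ arbitrarily large. With $c=1/(1+\|I-K\|)$, it contains $cb'$ whenever $\|b'\|=\|b\|$ and $\|b'-b\|\le c\|b\|$. So we can turn to any direction while losing only a bounded factor in length. Finally, it contains the segment $[0,b]$. Hence every point of $E_k$ can be reached.

It follows that $y+E_k\subset Z$ for all $y\in Z\cap E^\circ$, and by density for all $y\in Z$. As $k$ is arbitrary, $Z=E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{invade}]
Suppose first that $p$ is not weakly an $N$-species ESS. Encode each mutant of Theorem~\ref{clonal} by an allele at one locus, with the heterozygote playing the average of the homozygotes. Then \eqref{wright} is \eqref{rep} at half speed, and we are done. So assume that $p$ is weakly an $N$-species ESS.

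Choose $\gamma>0$ such that $A-\gamma I$ is not RL-stable. We identify a weight vector $w$ with the map that multiplies $E_k$ by $w_k$. The symmetric parts of $w(A-\gamma I)$, $w>0$, form a convex cone disjoint from the open cone of negative definite maps. By separation there is a nonzero positive semidefinite map $\sum_{j=1}^my_jy_j^{\mathsf T}$ with $\sum_jq_k(y_j)\ge\gamma\sum_j|y_j^k|^2$ for all $k$. Hence there are a nonempty set $J$ of species, and vectors $y_j$ supported on $J$, with
\begin{equation}\label{dual}
\sum_{j=1}^mq_k(y_j)>0\qquad(k\in J).
\end{equation}
Take $J$ minimal with this property. Species outside $J$ receive no mutations, so we may assume that $J=\{1,\dots,N\}$. By Lemma~\ref{realize}, it remains to find an invasion cycle.

\emph{Without pleiotropy.} Under the hypothesis on the $A_{kk}$, we may move the $y_j$ slightly so that they lie in $E^\circ$. Lemma~\ref{connect} gives a closed improving path through all of them. Convolution with a narrow kernel makes it smooth and keeps it improving. Reparametrize it so that it spends almost a fraction $1/m$ of its period near each $y_j$. By \eqref{dual}, it is an invasion cycle with $L\equiv0$.

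\emph{The general case.} For a trigonometric polynomial $\zeta:\R\to E$ of period $2\pi$, let $\beta_k(\zeta)$ be the mean of $(A\zeta)^k\cdot\dot\zeta^k$. The vectors $\beta(\zeta)$ form a linear subspace of $\R^N$. Indeed, we can scale $\zeta$, reverse time, and add two such vectors by using $\zeta_1(t)+n^{-1/2}\zeta_2(nt)$ with $n$ large.

We claim that this subspace contains a positive vector. If not, it is orthogonal to some nonzero $w\ge0$. Testing with $\zeta=a\cos t+b\sin t$ shows that $wA$ is symmetric. Then $A_{kl}=0$ whenever $w_k>0=w_l$. So \eqref{dual} remains true after restricting to the support of $w$, and minimality gives $w>0$. By \eqref{dual}, the symmetric map $wA$ is not negative semidefinite. Hence $Ay=\lambda y$ for some $\lambda>0$ and $y\ne0$. Then $q_k(y)=\lambda|y^k|^2$ for all $k$, contrary to the weak ESS property. This proves the claim.

Fix $\zeta$ with all $\beta_k>0$, and write $(A\zeta)^k\cdot\dot\zeta^k=\beta_k+\dot\chi_k$ with $\chi_k$ periodic. Put $Y_0(t)=\sum_jy_j\cos jt$ and $U_0=AY_0$. We add a small fast oscillation, a familiar device in nonholonomic control:
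\[
Y(t)=Y_0(t)+\frac{\zeta(n^3t)}n,\qquad
L_k(t)=\frac{C+U_0^k(t)\cdot\zeta^k(n^3t)}n+\frac{\chi_k(n^3t)}{n^2}.
\]
A large constant $C$ makes $L_k$ positive for all integers $n\ge1$. Differentiation gives $U^k\cdot\dot Y^k-\dot L_k=n\beta_k+O(1)$. The integral in \eqref{cycle}, with $T=2\pi$, tends to $\pi\sum_jq_k(y_j)>0$. So $(Y,L)$ is an invasion cycle for large $n$.
\end{proof}

These invasions do not depend on the assumption of linkage equilibrium. Without it, individuals are formed by random union of gametes, and the gamete frequencies $P$ of a species obey
\begin{equation}\label{rec}
\dot P_g=P_g(W_g-\overline W)+\sum_J\varrho_J\big((P^J\otimes P^{J^c})_g-P_g\big).
\end{equation}
Here $W_g=\sum_{g'}W_{gg'}P_{g'}$, the sum runs over sets $J$ of loci, $P^J$ is the marginal on $J$, and the $\varrho_J\ge0$ are recombination rates.

\begin{proposition}
Suppose any two loci of a species are separated by some $J$ with $\varrho_J>0$. Then the resident state constructed in Theorem~\ref{invade} is also unstable for \eqref{rec}.
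\end{proposition}

\begin{proof}
With one locus per species the two models agree, so consider the system of Lemma~\ref{realize}. For a set $I$ of loci of one species, let $m_I$ be the frequency of gametes that are mutant at every locus of $I$. Write $f_k(x)=\sum_{|K|=d}f_K\prod_{i\in K}x_i$, and similarly for $h_k$. Put $y^k=\sum_Kf_Km_K$ and $\bar h=\sum_Kh_Km_K$. Then
\[
\dot m_I=\sum_K\big(\tfrac12f_K\cdot(Ay)^k-h_K\bar h\big)(m_{I\cup K}-m_Im_K)
+\sum_J\varrho_J(m_{I\cap J}m_{I\setminus J}-m_I).
\]
Let $x=r\omega$ be the vector of all mutant allele frequencies, and put $m_I=r^{|I|}\mu_I$. In the variables $r$, $\omega$ and $(\mu_I)_{|I|\ge2}$ the system is smooth, with
\[
\dot x=r^{2d}\Phi(r,\omega,\mu),\qquad
\dot\mu_I=\sum_J\varrho_J(\mu_{I\cap J}\mu_{I\setminus J}-\mu_I)+O(r^d)
\]
for a polynomial $\Phi$.

The set $\{r=0,\ \mu_I=\prod_{i\in I}\omega_i\}$ is a compact manifold of equilibria. On it, $\Phi$ is the lowest-order part of \eqref{wright}, and the Jacobian in $\mu$ is triangular with negative diagonal. By the centre manifold theorem for compact invariant manifolds \citep{CLY}, it lies in a locally invariant $C^2$ graph $\mu=\mu(r,\omega)$. On this graph, divide the vector field by $r^{2d-1}$. At $r=0$ we obtain the same periodic solution as before, so Lemma~\ref{escape} gives an orbit leaving the resident state.

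This orbit consists of probability vectors. Indeed, near $(0,\omega(0))$ the gamete that is mutant exactly on $I$ has frequency $r^{|I|}(\mu_I+O(r))>0$.
\end{proof}

\section{Stability and the Characterization}

\begin{theorem}\label{stable}
If $p$ is RL-stable, then in every genetic system every resident state, monomorphic or not, is Lyapunov stable for \eqref{wright}. Every solution that starts close enough to it converges to a resident state.
\end{theorem}

The Lyapunov function is supplied by the next proposition. We use the convention $0\log(1/0)=0$.

\begin{proposition}\label{potential}
Let $f_1,\dots,f_m$ be real analytic near $a\in\R^n$ and vanish at $a$. There are a closed ball about $a$ and a constant $C$ with the following property. For every $\eta\in(0,1)$ there is a smooth function $V_\eta$ on the ball with $V_\eta(a)=0$, $|\nabla V_\eta|\le C$ and
\[
\big|\nabla V_\eta\cdot\nabla f_i-f_i\log(1/|f_i|)\big|\le C(|f_i|+\eta)\qquad(i=1,\dots,m).
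\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{stable}]
Let $w$ be the weights of RL-stability. We use the classical square-root coordinates \citep{Akin}: for an allele $i$ of species $k$, put $z_i=\sqrt{8w_kx_i}$. Regard $y=S-p$ and $\ell=\sum_kw_k\ell_k\ge0$ as analytic functions of $z$ through $x_i=z_i^2/\sum_jz_j^2$, the sum being over the locus of $i$.

With the $W_{gg'}$ held fixed, $z_i\,\partial\overline W/\partial z_i=4x_i(W_i-\overline W)$. So \eqref{wright} becomes $\dot z_i=w_k\,\partial\overline W/\partial z_i$, that is,
\[
\dot z=Dy(z)^{\mathsf T}wAy-\nabla\ell(z),\qquad\text{where }\ y\cdot wAy\le-c|y|^2,\quad c>0.
\]

Let $a$ be the resident state. Apply Proposition~\ref{potential} to $\ell$, to $|z-a|^2$, and to the coordinates $y_j$ of $y$ in an orthonormal basis. Since $|y_j|\log(|y|/|y_j|)\le|y|$, we get
\[
\dot V_\eta=\log(1/|y|)\;y\cdot wAy-\ell\log(1/\ell)+O(|y|^2+\ell+\eta)\le-|y|^2-\ell+C\eta
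\]
on a smaller ball that does not depend on $\eta$. With $r=|z-a|$, we also have $\partial_rV_\eta\ge r-C\eta/r$ on such a ball.

A subsequence of the $V_\eta$ converges uniformly, as $\eta\to0$, to a Lipschitz function $V$ with $V(a)=0$. Integrating the two inequalities and passing to the limit gives $V\ge r^2/2$ and
\[
V(z(t))+\int_0^t(|y|^2+\ell)\,ds\le V(z(0))
\]
while the solution stays in the ball. Hence $a$ is stable. Along nearby solutions $|y|^2+\ell$ is integrable and uniformly continuous, so it tends to zero. Every limit point is therefore a resident state. It is stable by what we have just proved, so the solution converges to it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{potential}]
Put $\bar n=n+m$. Let $X\subset\R^n\times\R^m$ be a small closed ball about $(a,0)$, of diameter at most one. We use three results of subanalytic geometry.

\begin{enumerate}[(F1)]
\item \emph{Lipschitz stratification} \citep{Mostowski,P88,P94}. There are closed subanalytic sets $X^0\subset\dots\subset X^{\bar n}=X$ such that each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional submanifold; its components are the strata. Finitely many prescribed subanalytic subsets can be made unions of strata. We prescribe $\{(a,0)\}$ and the parts of $X$ in $\{(z,t):t=0\}$ and in $\{(z,t):t_i=f_i(z)\}$.

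For $x\in X^j\setminus X^{j-1}$, let $T_x$ be the tangent space, and let $d(x)=\dist(x,X^{j-1})$, with $d(x)=1$ if $j=0$. The stratification can be chosen so that each $e\in T_x$ extends to a vector field on $X$ that is tangent to all strata and has Lipschitz constant at most $C|e|/d(x)$. (This is the extension property of Lipschitz stratifications, applied to the field equal to $e$ at $x$ and to zero on $X^{j-1}$.)

\item \emph{Quasiconvex decomposition} \citep{Kurdyka}. Each stratum is a finite union of sets, called \emph{pieces}, such that any two points $b,b'$ of a piece are joined within it by an arc of length at most $C|b-b'|$.

\item \emph{Hironaka's rectilinearization} (see \citealp[Theorem 0.2 and Section 4]{BM}). Let $Z\subset\R^M$ be bounded and subanalytic, and let finitely many analytic functions $h$ on $\R^M$ be given. Then $Z$ is covered by finitely many images of the cube $[-1,1]^M$ under analytic maps $\sigma$ with two properties. Whether $\sigma(v)\in Z$ depends only on the signs ($-$, $0$ or $+$) of the coordinates of $v$. Each $h\circ\sigma$ is zero, or a monomial times a nowhere vanishing analytic function.
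\end{enumerate}

Let $\Pi_x$ be the orthogonal projection onto $T_x^\perp$. For $b,b'$ in one piece,
\begin{equation}\label{curv}
\|\Pi_b-\Pi_{b'}\|\le C|b-b'|/d(b),\qquad|\Pi_b(b'-b)|\le C|b-b'|^2/d(b).
\end{equation}
The first bound follows from (F1), because $T_b$ and $T_{b'}$ have equal dimension. The second follows by integrating the first along the arc in (F2).

Put $\Omega(v)=v\log(1/|v|)$. Below, constants never depend on $\eta$ or on the points considered.

\emph{Step 1: finite configurations.}
For each $l$ there is $C$ such that any $x_1,\dots,x_l\in X$ admit vectors $u_i\in T_{x_i}$ with
\begin{equation}\label{config}
|u_i-u_j-\Omega(x_i-x_j)|\le C|x_i-x_j|\qquad\text{for all }i,j.
\end{equation}
To see this, apply (F3) to each product $Z$ of $l$ strata, with the coordinates of all differences $x_i-x_j$ as the functions $h$. Write $(x_1,\dots,x_l)=\sigma(v)$, and put $v_e(s)=\operatorname{sgn}(v_e)|v_e|^{1-s}$ for $s$ near $0$. The curve $\sigma(v(s))$ stays in $Z$, so its velocity $(u_1,\dots,u_l)$ at $s=0$ has $u_i\in T_{x_i}$. By the monomial form, each $h$ has derivative $h\log(1/|h|)+O(|h|)$ along this curve at $s=0$. This gives \eqref{config}.

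\emph{Step 2: admissible vectors.}
For each $x\in X$ fix a chain $x_0=x,x_1,\dots,x_{\bar n}$ as follows. If $x_i\in X^j\setminus X^{j-1}$ with $j\ge1$, then $x_{i+1}$ is a nearest point of $X^{j-1}$. If $x_i\in X^0$, then $x_{i+1}=x_i$. Call $u$ \emph{$K$-admissible at $x$} if there are $u_i\in T_{x_i}$ with $u_0=u$ and
\[
|u_i-u_{i+1}-\Omega(x_i-x_{i+1})|\le K|x_i-x_{i+1}|\qquad(0\le i<\bar n).
\]
We say simply \emph{admissible} when $K=O(1)$. The constant will be enlarged only a bounded number of times. We need three facts.
\begin{enumerate}[(a)]
\item Admissible vectors at $x$ exist, lie in $T_x$, and are bounded.
\item If $u$ is admissible at $x$, and $e\in T_x$ has $|e|=O(d(x))$, then $u+e$ is admissible at $x$.
\item If $u$ is admissible at $x$, and $x'\in X$, then some admissible $u'$ at $x'$ satisfies $u'=u+\Omega(x'-x)+O(|x'-x|)$.
\end{enumerate}
Fact (a) follows from Step 1 and $u_{\bar n}=0$. Fact (b) is immediate.

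For (c), apply Step 1 to the two chains together. This gives vectors $\tilde u_i$ at $x_i$ and $\tilde u_i'$ at $x_i'$. The differences $e_i=u_i-\tilde u_i\in T_{x_i}$ satisfy $e_{\bar n}=0$ and $e_i-e_{i+1}=O(d(x_i))$. Suppose a tangent field $s$ with Lipschitz constant $O(1)$ has $s(x_{i+1})=e_{i+1}$. Then $e_i-s(x_i)=O(d(x_i))$, so (F1) lets us correct $s$ to such a field with $s(x_i)=e_i$. Descending the chain, we obtain such a field with $s(x)=u-\tilde u_0$. The vectors $\tilde u'_i+s(x_i')$ show that $u'=\tilde u_0'+s(x')$ is admissible at $x'$, and it satisfies (c).

By (a) and (c), every admissible $u$ at $x$ satisfies
\begin{equation}\label{normal}
\Pi_b\big(u-\Omega(x-b)\big)=O(|x-b|)\qquad\text{for all }b\in X.
\end{equation}

\emph{Step 3: making a gradient almost admissible.}
Let $\rho:X\to[\eta,1]$ be $1$-Lipschitz. Call a smooth function $V$ on $X$ \emph{adapted to $\rho$} if
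\begin{enumerate}[(i)]
\item $\nabla V(x)$ is within $O(\rho(x))$ of an admissible vector at $x$, for every $x$;
\item $\nabla^2V(x)-\nabla^2V(x')=O(1)$ whenever $|x-x'|\le\rho(x)/2$.
\end{enumerate}
The function $V=0$ is adapted to $\rho\equiv1$. We go through the finitely many pieces $\Gamma$, in order of increasing dimension of their strata. At each one we pass from $\rho$ to
\[
\rho'=\min\{\rho,\ \eta+\dist(\cdot,\Gamma)\}
\]
and construct a function adapted to $\rho'$. At the end $\rho\equiv\eta$.

So let $V$ be adapted to $\rho$, and let $\Gamma$ be the next piece. The ordering gives $\rho\le\eta+d$ on $\Gamma$. Hence $\rho\le2d$ on $\Gamma'=\{b\in\Gamma:\rho(b)\ge2\eta\}$. For $b\in\Gamma'$ write $r=\rho(b)$ and $\nu(b)=\Pi_b\nabla V(b)$.

By (i) and \eqref{normal}, the map $x\mapsto\Pi_b\big(\nabla V(x)-\log(1/r)(x-b)\big)$ is $O(r)$ on $\{x\in X:|x-b|\le r/2\}$. By (ii), its derivative varies by $O(1)$ there. This convex set contains a ball of radius comparable to $r$, so the derivative itself is $O(1)$. Thus $\nu(b)=O(r)$, and
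\begin{equation}\label{taylor}
\Pi_b\nabla V(x)=\nu(b)+\log(1/r)\,\Pi_b(x-b)+O(|x-b|)\qquad(|x-b|\le r/2).
\end{equation}

Next, $\nu$ has Lipschitz constant $O(1)$ on $\Gamma'$. Let $\tau=|b-b'|$. If $\tau>r/2$, then $\nu(b)$ and $\nu(b')$ are both $O(\tau)$. Otherwise write $\nabla V(b')=u+e$, with $u$ admissible at $b'$ and $e=O(r)$. Then $\Pi_{b'}e=\nu(b')$, so \eqref{curv} and \eqref{normal} give
\[
\Pi_b\nabla V(b')=\nu(b')+\log(1/\tau)\,\Pi_b(b'-b)+O(\tau).
\]
Comparing with \eqref{taylor} and using \eqref{curv} again, we get
\[
|\nu(b')-\nu(b)|=O\big(\tau+(\tau^2/r)\log(r/\tau)\big)=O(\tau).
\]

We now correct $V$ by a Whitney-type extension. Call $x$ \emph{active} if $\rho'(x)\le\rho(x)/20$. For active $x$, put $t=\rho'(x)$ and choose $b\in\Gamma$ with $|x-b|\le t$. Then $r=\rho(b)\ge19t$, so $b\in\Gamma'$, and $r$ is comparable to $\rho(x)$. Define
\[
\psi_x(v)=-\nu(b)\cdot(v-b)+\tfrac12\log(r/t)\,|\Pi_b(v-b)|^2 .
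\]
For other $x$, put $\psi_x=0$. We claim that for all $x$, with $t=\rho'(x)$,
\begin{equation}\label{compat}
\nabla^j(\psi_x-\psi_{x'})(x)=O(t^{2-j})\qquad(j=0,1,2;\ |x-x'|\le t/2).
\end{equation}
If exactly one of $x,x'$ is active, then $\rho'$ and $\rho$ are comparable at both, and the claim follows from $\nu(b)=O(r)$.

If both are active, then $|b-b'|\le3t$, and the two logarithms differ by $O(1)$. The linear parts differ by
\[
(\nu(b')-\nu(b))\cdot(v-b')-\nu(b)\cdot\Pi_b(b'-b).
\]
This satisfies \eqref{compat}, by \eqref{curv} and the Lipschitz bound on $\nu$. The $j$th derivatives of $|\Pi_b(v-b)|^2$ and $|\Pi_{b'}(v-b')|^2$ at $x$ are $O(t^{2-j})$, and by \eqref{curv} they differ by $O(t^{3-j}/r)$. Since $(t/r)\log(r/t)\le1$, the claim follows.

Take a finite smooth partition of unity $(\phi_i)$ on $X$, with bounded overlap, such that $\phi_i$ is supported within distance $\rho'(x_i)/4$ of a point $x_i\in X$ and $\nabla^j\phi_i=O(\rho'(x_i)^{-j})$. It exists because $\rho'$ is positive and $1$-Lipschitz. Put $\psi=\sum_i\phi_i\psi_{x_i}$. By \eqref{compat},
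\begin{equation}\label{glue}
\nabla\psi(x)=\nabla\psi_x(x)+O(\rho'(x)),\qquad\nabla^2\psi(x)=\nabla^2\psi_x+O(1).
\end{equation}

We check that $V+\psi$ is adapted to $\rho'$. Property (ii) follows from \eqref{compat} and \eqref{glue}. Property (i) at inactive points follows from \eqref{glue} and $\rho<20\rho'$. For active $x$, put $e=\nabla(V+\psi)(x)-\Omega(x-b)$. By \eqref{taylor} and \eqref{glue},
\[
\Pi_be=-\log(t/|x-b|)\,\Pi_b(x-b)+O(t)=O(t).
\]
Also $\nabla\psi(x)=O(r)$. So by (i) for $V$ and by (c), the vector $e$ is within $O(r)$ of an admissible vector at $b$. Since $r\le2d(b)$, fact (b) shows that $e-\Pi_be$ is admissible at $b$. Applying (c) from $b$ to $x$ gives an admissible vector at $x$ equal to
\[
e+\Omega(x-b)+O(t)=\nabla(V+\psi)(x)+O(t).
\]
This proves (i) and completes the induction.

\emph{Step 4: conclusion.}
Let $V$ be adapted to $\rho\equiv\eta$. Its gradient is bounded by (a). By \eqref{normal},
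\[
\Pi_b\big(\nabla V(x)-\Omega(x-b)\big)=O(|x-b|+\eta)\qquad(x,b\in X).
\]
Let $x=(z,0)$ with $z$ near $a$. Taking $b=x$ shows that the $\R^m$-component of $\nabla V(x)$ is $O(\eta)$. Next let $\mathbf e_i$ be the $i$th unit vector of $\R^m$, and take $b=(z,f_i(z)\mathbf e_i)$. This point lies on $\{t_i=f_i(z)\}$, so $(\nabla f_i(z),-\mathbf e_i)\in T_b^\perp$. The inner product with this vector gives
\[
\nabla_zV(z,0)\cdot\nabla f_i(z)=f_i(z)\log(1/|f_i(z)|)+O(|f_i(z)|+\eta).
\]
Thus $V_\eta(z)=V(z,0)-V(a,0)$ has the required properties.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{char}
Fix $N$ and $n_1,\dots,n_N$. Let $p$ be a completely mixed Nash equilibrium. For all $A$ outside a set of Lebesgue measure zero, the following hold.
\begin{enumerate}[{\bf (a)}]
\item $p$ is stable against clonal mutations if and only if it is an $N$-species ESS.
\item $p$ is stable against Mendelian mutations if and only if it is RL-stable.
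\item If all $n_k\ge3$, then (b) remains true when only genetic systems without pleiotropy are allowed.
\end{enumerate}
For $N\ge3$ there is a nonempty open set of $A$ for which $p$ is stable against clonal mutations but not against Mendelian mutations. If all $n_k\ge3$, this is so even without pleiotropy.
\end{theorem}

\begin{proof}
Discard the two null sets of Remark~\ref{null}. Then (a) is Theorem~\ref{clonal}, and (b) follows from Theorems~\ref{invade} and~\ref{stable}.

For (c), discard also the null set on which some $A_{kk}$ is symmetric. Let $p$ fail to be RL-stable. If it is an $N$-species ESS, the second part of Theorem~\ref{invade} applies. If it is not, the one-locus invasion at the start of the proof of that theorem applies, and it uses no pleiotropy.

The last two assertions follow from Example~\ref{gap}, with all $K_k\ne0$ when all $n_k\ge3$, and with nonzero skew parts added to the blocks of any further species.
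\end{proof}

\section{Conclusions}

At completely mixed equilibria, and outside a null set of games, the two notions of multispecies ESS are the exact tests for multiple mutations under two modes of inheritance. With one or two species the tests agree, so the genetics can be ignored in the models considered here. With three or more species it cannot, and the condition on payoffs that protects a community under every genetic system is RL-stability.

Our invading systems use many loci and high-order epistasis. They show what payoffs alone can guarantee, and say nothing about how common such invasions are. We do not know whether dominance at a single locus is always enough, or whether the number of mutations needed can be bounded in terms of $N$ and the $n_k$. We also do not know the exact criterion without pleiotropy when some species has only two pure strategies.

The invasion barrier in Theorem~\ref{clonal} depends on the set of mutants. It would be interesting to know whether it can be made uniform, as it is for the static notion of \citet{GRS}. Equilibria that are not completely mixed also remain to be treated.

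\end{document}
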